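# Large-scale semidefinite programming in O(1/ε) steps of almost linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the semidefinite programs of Lu, Nemirovski and Monteiro: a linear objective is maximized over a ball, box or simplex, subject to an $n\times n$ linear matrix inequality whose sparsity pattern is a chain of overlapping blocks of size at most $\tau$. A strictly feasible point and an upper bound on the optimal value are given. Their Mirror-Prox scheme takes $O(1/\epsilon)$ steps and diagonalizes every block at every step. We give a randomized method which, for fixed success probability, obeys the same step bound. Apart from evaluating the constraint map and its adjoint and updating the design vector, a step costs $n\tau^{1+\alpha}$ operations, amortized and up to logarithmic factors, for any fixed $\alpha>0$. For dense matrices this is $n^{2+\alpha}$. At a one-time cost of polylogarithmically many Cholesky factorizations, the trace term in the step bound can also be removed. The bounds count exact real operations and rely on fast matrix multiplication.

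**Keywords** Semidefinite programming · Saddle point problem · Golden–Thompson inequality · Variance reduction

**Mathematics Subject Classification** 90C22 · 90C25 · 65K10 · 68W20

## 1 Introduction

Our subject is the semidefinite program

$$\mathrm{Opt}=\max_x\{c^Tx:\ x\in X,\ A[x]\succeq0\},\tag{1}$$

where $A[x]=A[0]+A(x)$ is affine and takes values in a space $\mathbf S^{(v)}$ of well-structured sparse symmetric $n\times n$ matrices. Such a pattern is a chain of overlapping blocks $J_1,\dots,J_m$ (see Sect. 2), and we put $\tau=\max_k|J_k|$. The set $X\subset\mathbf R^N$, its norm and its size parameter $\Theta$ are one of the following:

- (a) the Euclidean ball of radius $R$ or its nonnegative part, with $\|\cdot\|_X=\|\cdot\|_2$ and $\Theta=R^2/2$;
- (b) the box $[-R,R]^N$, with $\|\cdot\|_X=\|\cdot\|_2$ and $\Theta=NR^2/2$;
- (c) the $\ell_1$-ball, full simplex or flat simplex of radius $R$, with $\|\cdot\|_X=\|\cdot\|_1$ and $\Theta=R^2\ln(2N)$.

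Suppose that we know $\bar x\in X$ with $A[\bar x]\succ0$ and a positive number $\Delta\ge\mathrm{Opt}-c^T\bar x$. Lu, Nemirovski and Monteiro [16, Theorem 3] proved that a feasible $\epsilon$-solution can be found in

$$O(1)\,\frac{\Delta\sqrt{\ln n}}{\nu\epsilon}\Big[\chi\sqrt\Theta+\rho\sqrt{\ln n}\Big]\tag{2}$$

steps. Here $\|A(h)\|\le\chi\|h\|_X$ in the spectral norm, $\rho$ bounds $\mathrm{Tr}A[x]$ on the feasible set, and $\nu=\max\{t:A[\bar x]\succeq t\mathcal K\}$, where the diagonal matrix $\mathcal K\succeq I$ counts the blocks containing each index. A step evaluates the constraint map and its adjoint and spends $O(\sum_k|J_k|^3)$ operations on eigenvalue decompositions.

This leaves two things to improve. For blocks of comparable sizes, a step costs at least of order $n\tau^2$, although the pattern has at most $n\tau$ free entries. Also, $\rho\ge\mathrm{Tr}A[\bar x]\ge n\nu$, so (2) is never below order $n\Delta/\epsilon$.

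Much subsequent work has tried to avoid the matrix decompositions in the $O(1/\epsilon)$ methods of [17,18]. Arora and Kale [2] replaced the matrix exponential by a random sketch. Baes, Bürgisser and Nemirovski [3] used such sketches in Mirror-Prox, keeping about $1/\epsilon$ steps but using about $1/\epsilon$ exponential–vector products in each. The methods of [1,6] use sketches of constant rank and take about $\epsilon^{-2}$ steps of $\epsilon^{-1/2}$ matrix–vector products each. The recent solver [5] can be sublinear in the input size, with higher powers of $1/\epsilon$. Interior point methods for small treewidth [11,27] are logarithmic in $1/\epsilon$, but restrict how the constraints couple the blocks. For matrix games, about $\epsilon^{-2/3}$ evaluations suffice [12], with no claimed gain in running time. To our knowledge, every published $O(1/\epsilon)$-step method for (1) pays, per step, either for a factorization or for a further power of $1/\epsilon$.

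Our aim is to show that neither payment is necessary. Theorem 3 below gives, in exact real arithmetic and for fixed success probability, a method with these properties:

- The number of steps is bounded by (2).
- Besides the evaluations and $O(N)$ operations, the amortized cost of a step is $n\tau^{1+\alpha}$, up to logarithmic factors. This holds for every fixed $\alpha>0$ and every $\epsilon>0$.
- At a one-time cost of $n\tau^{5/4+\alpha}$, up to logarithmic factors, the term $\rho\sqrt{\ln n}$ in (2) can be replaced by $\nu$, and no trace bound is needed.

The main device is to replace the exponential of a sum of matrices by a product of exponentials, which can be updated one factor at a time, as in Oja's method [19]. Such a product may grow much more slowly than the exponential of the sum. The multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [25] removes this defect by averaging over complex exponents. Following their interpolation argument, we prove a version with bounded exponents and a remainder term. The remainder pays for variance reduction, in the spirit of [7]; variance reduction for a special class of semidefinite programs appears in [13].

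Section 2 fixes the sparsity structures and the costs of linear algebra. Section 3 develops the product representation and shows how to sample it. Section 4 presents the method and the main theorem, and Sect. 5 discusses its limitations.

## 2 Well-structured sparse symmetric matrices

**Motivation.** With fast rectangular multiplication, multiplying a dense $\tau\times\tau$ block by $\tau^{0.32}$ vectors costs almost the same as multiplying it by one. We therefore want a method whose typical step multiplies structured matrices by a thin matrix only a few times.

**Sparsity structures.** As in [16], let $v$ be a nonnegative integral vector with $i+v_i\le n$. The space $\mathbf S^{(v)}$ consists of the real symmetric matrices whose entries $ij$ vanish for $j>i+v_i$. The map $\Pi$ sets all entries outside this pattern to zero.

Given a partition of $\{1,\dots,n\}$ into consecutive segments $I_1,I_2,\dots$, put

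$$J_k'=\{i<\min I_k:\ i+v_i\ge\min I_k\},\qquad J_k=J_k'\cup I_k .$$

Then $J_k'\subset J_{k-1}$, and the sets $J_k\times J_k$ cover the pattern. We use two partitions.

1. In the *natural* partition the segments end at the values of $i+v_i$. This gives the blocks of [16], which define $\tau$.
2. In the *regular* partition all segments except possibly the last have length $\tau$. Each of its sets $J_k'$ lies in the natural block whose segment contains $\min I_k$. Hence it has $\lceil n/\tau\rceil$ blocks of size at most $2\tau$.

**Costs.** Real arithmetic operations, elementary scalar functions, and uniform or Gaussian samples have unit cost. Let $\omega(y)$ be the exponent of a matrix product with dimensions $\tau,\tau,\tau^y$. It is independent of the order of the dimensions and convex in $y$ [15]. We use

$$\omega(0.32)=2\quad[26],\qquad\omega(1)\le9/4\quad[20,22].$$

By convexity, $\omega(0.41)\le2+\frac{0.09}{0.68}\cdot\frac14<2.035$.

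Fix $\alpha>0$. Constants in operation counts may depend on it. Let $\mathsf C(b)$ be $n/\tau$ times the cost of a product with dimensions $\tau,\tau,b$, in any order, and let $\mathsf F=n\tau^{5/4+\alpha}$. Then $\mathsf C(jb)=O(j\mathsf C(b))$ and

$$\mathsf C(\tau^{0.32})=O(n\tau^{1+\alpha}),\qquad\mathsf C(\tau^{0.41})=O(n\tau^{1.035}).\tag{3}$$

**Lemma 1** *Let $P\in\mathbf S^{(v)}$.*

(i) *For either partition, $O(\sum_k|J_k|^{9/4+\alpha})$ operations suffice to test whether $P\succ0$ and, if so, to compute a factorization $P=UU^T$ and the matrix $\Pi(P^{-1})$. The latter is computed by a branch-free rational algorithm that divides only by positive numbers.*

(ii) *For the regular partition this cost is $O(\mathsf F)$. If $V,V'$ have $b$ columns, then $PV$ and $\Pi(V'V^T)$ cost $O(\mathsf C(b))$. Once $U$ is computed, so does multiplying $V$ by $U$, $U^T$ or their inverses.*

*Proof* Eliminate the segments from last to first. When $I_k$ is eliminated, its rows in the current Schur complement $P'$ are supported in $J_k$, and the update affects only $J_k'\times J_k'$. Pivot blocks are tested, factored and inverted by the usual recursive block elimination, at the cost of matrix multiplication. This gives a block triangular $U$ whose block column $I_k$ is supported in $J_k$. We store the inverses of its diagonal blocks.

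Put $D_k=P'_{I_kI_k}$ and $F_k=P'_{J_k'I_k}D_k^{-1}$. The blocks of $C=P^{-1}$ follow, for $k=1,2,\dots$, from the selected inversion formulas [9]

$$C_{J_k'I_k}=-C_{J_k'J_k'}F_k,\qquad C_{I_kI_k}=D_k^{-1}+F_k^TC_{J_k'J_k'}F_k .$$

The right-hand sides are available because $J_k'\subset J_{k-1}$. Each operation in (ii) takes $O(1)$ rectangular products per block. □

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms of matrices. The conjugate transpose of $W$ is $W^\dagger$, and $\langle V,W\rangle=\mathrm{Tr}(V^\dagger W)$. For symmetric $Q$, let

$$\Phi(Q)=\ln\mathrm{Tr}\,e^Q,\qquad\nabla\Phi(Q)=e^Q/\mathrm{Tr}\,e^Q .$$

For nonzero complex matrices $W,W'$, let

$$Y[W]=\frac{WW^\dagger}{\|W\|_F^2},\qquad d(W,W')=\min_{|u|=1}\Big\|\frac W{\|W\|_F}-u\frac{W'}{\|W'\|_F}\Big\|_F .$$

The function $d$ satisfies the triangle inequality, and

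$$d(W,W')^2=2-\frac{2|\langle W,W'\rangle|}{\|W\|_F\|W'\|_F},\qquad\|Y[W]-Y[W']\|_1\le2d(W,W').\tag{4}$$

## 3 Representation results for matrix exponentials

Throughout this section $\delta\in(0,1/2)$ is a tolerance.

### 3.1 Products with complex exponents

We begin with the standard comparison of relative entropy and Hellinger distance.

**Lemma 2** *For symmetric $Q,Q'$,*

$$\Phi(Q)\ge\Phi(Q')+\langle\nabla\Phi(Q'),Q-Q'\rangle+d(e^{Q/2},e^{Q'/2})^2 .$$

*Proof* Let $Y=\nabla\Phi(Q)$ and $Y'=\nabla\Phi(Q')$ have orthonormal eigenpairs $(y_j,u_j)$ and $(y_i',u_i')$. The difference between $\Phi(Q)$ and its linearization at $Q'$ is

$$\langle Y',\ln Y'-\ln Y\rangle=\sum_{i,j}(u_j^Tu_i')^2\,y_i'\ln(y_i'/y_j).$$

Since $\ln t\ge2(1-t^{-1/2})$, this is at least $2-2\langle Y^{1/2},Y'^{1/2}\rangle$. Now use (4). □

We want the same inequality for a product of factors. Let $z=e^{i\phi}$, where $\phi$ has density $\frac12\cos\phi$ on $(-\pi/2,\pi/2)$, and put $\sigma=4z/\pi$. Expectation over this variable is denoted by $\mathbf E_\sigma$. Note that $\mathbf E_\sigma\mathrm{Re}\,\sigma=1$. The following scalar fact is a form of Carleman's formula.

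**Lemma 3** *Let $F$ be bounded and holomorphic in the unit disc, and continuous up to the boundary except possibly at $\pm i$. If $F(0)=1$ and $|F(iy)|\le1$ for $-1<y<1$, then $\mathrm{Re}\,F'(0)\le\frac4\pi\mathbf E_\sigma\ln|F(z)|$.*

*Proof* Fix $K>0$. Let $h$ be the bounded harmonic function in the disc that equals $\max\{\ln|F|,-K\}$ on the right semicircle and satisfies $h(-\bar z)=-h(z)$. It vanishes on the imaginary diameter.

The function $\ln|F|-h$ is subharmonic and bounded above in the right half-disc, and is nonpositive at all boundary points except possibly $\pm i$. By the extended maximum principle it is nonpositive in the half-disc. It vanishes at $0$, so differentiation along the real axis gives

$$\mathrm{Re}\,F'(0)\le\partial_xh(0)=\frac2\pi\int_{-\pi/2}^{\pi/2}h(e^{i\phi})\cos\phi\,d\phi .$$

Let $K\to\infty$. □

Let $Q_0,E_1,E_2,\dots$ be real symmetric, with $\|E_t\|\le\ell$ for some $\ell\ge1$, and put $Q_t=Q_0+E_1+\dots+E_t$. Choose a Taylor polynomial $q$ of the exponential, of degree $O(\ell+\ln(1/\delta))$, such that

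$$|q(u)e^{-u}-1|\le\delta|u/\ell|^2\qquad(u\in\mathbf C,\ |u|\le\ell).\tag{5}$$

Let $W_0$ be a real symmetric matrix with $W_0\succeq e^{Q_0/2}$. Define

$$
\begin{gathered}
W_t(\sigma)=q(\sigma E_t/2)\cdots q(\sigma E_1/2)\,W_0,\\
\Phi_t=\mathbf E_\sigma\ln\|W_t(\sigma)\|_F^2,\qquad Y_t=\mathbf E_\sigma\big[\mathrm{Re}\,\sigma\cdot Y[W_t(\sigma)]\big].
\end{gathered}\tag{6}
$$

By (5), all factors are invertible. The matrix $Y_t$ is positive semidefinite with unit trace, and is real because $\sigma$ and $\bar\sigma$ have the same distribution.

**Theorem 1** (i) *For $t\ge1$,*

$$\Phi_t-\Phi_{t-1}\le\langle E_t,Y_t\rangle-\tfrac18\|Y_t-Y_{t-1}\|_1^2+O(\ell\delta).$$

(ii) *For every real symmetric $Q'$ there are nonzero matrices $C(\sigma)$, independent of $t$, such that for all $t\ge0$*

$$\Phi_t\ge\Phi(Q')+\langle\nabla\Phi(Q'),Q_t-Q'\rangle+\mathbf E_\sigma\, d(W_t(\sigma),C(\sigma))^2-2t\delta .$$

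*Proof* (i) Fix $\sigma$ and put $a=\mathrm{Re}\,\sigma>0$. Let $W$ be $W_{t-1}(\sigma)$ scaled to unit Frobenius norm. Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $E_t$, and let $p_j=\|u_j^TW\|_2^2$. Define $\mu\in\mathbf R$ by

$$e^{a\mu}=\sum_jp_je^{a\lambda_j}=\|e^{\sigma E_t/2}W\|_F^2 .$$

Put $W'=e^{\sigma(E_t-\mu I)/2}W$ and $p_j'=p_je^{a(\lambda_j-\mu)}$. Both $p$ and $p'$ are probability vectors, so

$$a\langle E_t,Y[W']\rangle-a\mu=\sum_jp_j'\ln\frac{p_j'}{p_j}\ge\sum_jp_j\big(e^{a(\lambda_j-\mu)/2}-1\big)^2 .$$

For real $y$, integrating the derivative of $e^{\sigma y}$ gives $|e^{\sigma y}-1|\le\frac{|\sigma|}a|e^{ay}-1|$. The last sum is therefore at least

$$\frac{a^2}{|\sigma|^2}\|W'-W\|_F^2\ge\frac18\big\|a(Y[W']-Y[W])\big\|_1^2,$$

where we used (4) and $4|\sigma|^2<8$.

By (5), $q(\sigma E_t/2)=(I+\Xi)e^{\sigma E_t/2}$ with $\|\Xi\|\le\delta$. Thus the increment of $\ln\|W_t(\sigma)\|_F^2$ is $a\mu+O(\delta)$, and $\|Y[W_t(\sigma)]-Y[W']\|_1=O(\delta)$. Take expectations and apply Jensen's inequality.

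(ii) The function $\zeta(z)=\frac4\pi\arctan z$ maps the unit disc onto the strip $|\mathrm{Re}\,\zeta|<1$. It maps the imaginary diameter to the imaginary axis, and the right semicircle to the line $\mathrm{Re}\,\zeta=1$. Put $Y'=\nabla\Phi(Q')$ and

$$M(z)=q(2zE_t/\pi)\cdots q(2zE_1/\pi),\qquad F(z)=\mathrm{Tr}\big(Y'^{\,1-\zeta/2}M(z)Y_0^{\zeta/2}\big).$$

Both $Y'$ and $Y_0=W_0^2/\|W_0\|_F^2$ are positive definite. Hence $F$ has the regularity required in Lemma 3, and

$$F(0)=1,\qquad F'(0)=\tfrac2\pi\langle Y',\,Q_t-Q_0+\ln Y_0-\ln Y'\rangle .$$

Imaginary powers of positive definite matrices are unitary. With (5), this gives $|F(iy)|\le\|M(iy)\|\le e^{t\delta y^2}$. Applying Lemma 3 to $F(z)e^{t\delta z^2}$ yields

$$\langle Y',\,Q_t-Q_0+\ln Y_0-\ln Y'\rangle\le\mathbf E_\sigma\ln|F(z)|^2+2t\delta.\tag{7}$$

On the right semicircle, put $C(\sigma)=Y'^{\,\zeta/2}Y_0^{(1-\zeta)/2}$. There we have $\|C\|_F=1$ and $F=\langle C,W_t\rangle/\|W_0\|_F$. By (4) and $\ln u^2\le-2(1-u)$,

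$$\ln|F|^2\le\ln\|W_t\|_F^2-\Phi_0-d(W_t,C)^2 .$$

Operator monotonicity of the logarithm gives $\ln Y_0=2\ln W_0-\Phi_0I\succeq Q_0-\Phi_0I$. Finally, $\ln Y'=Q'-\Phi(Q')I$. Substituting these three relations in (7) proves (ii). □

### 3.2 Sampling the products

The usual sketch of $Y[W]$, as in [3], is biased by its random denominator. We correct it with a series for the reciprocal, an idea found in [4].

A *probe* is a collection $G_0,\dots,G_{p+1}$ of $n\times p$ matrices with independent $\mathcal N(0,1/p)$ entries. Put $Z_l=\|WG_l\|_F^2$ and

$$\widehat Y[W]=\frac{(WG_{p+1})(WG_{p+1})^\dagger}{Z_0}\sum_{j=0}^p\prod_{l=1}^j\Big(1-\frac{Z_l}{Z_0}\Big),\tag{8}$$

provided that $Z_0>0$ and $|1-Z_l/Z_0|\le1/2$ for all $l\le p+1$. Otherwise put $\widehat Y[W]=0$.

**Lemma 4** *For a suitable $p=O(\ln(1/\delta))$ and all nonzero $W,W'$, with the same probe used for both,*

$$\|\mathbf E\widehat Y[W]-Y[W]\|_1\le\delta,\qquad\mathbf E\|\widehat Y[W]-\widehat Y[W']\|_1^2\le O(1)\,d(W,W')^2+\delta .$$

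*Proof* The estimator has trace norm at most 3 and is unchanged when $W$ is multiplied by a nonzero scalar. So assume that $\|W\|_F=\|W'\|_F=1$ and $\|W-W'\|_F=d(W,W')=:d$.

Let $\mathcal G$ be the event that $\|VG_l\|_F^2$ is within 10% of $\|V\|_F^2$ for all $l$ and all $V\in\{W,W',W-W'\}$. By Bernstein's inequality for weighted sums of squared Gaussians, $\Pr(\mathcal G^c)\le6(p+2)e^{-c_0p}$ with an absolute constant $c_0>0$.

On $\mathcal G$, both estimators are given by (8). Passing from $W$ to $W'$ changes each ratio $Z_l/Z_0$ by $O(d)$, and changes the matrix in front of the sum by $O(d)$ in trace norm. The $j$-th product changes by $O(j2^{-j}d)$. This proves the second bound.

For the first, let $Y^\circ$ be the right-hand side of (8) if $Z_0\in[0.9,1.1]$, and zero otherwise. For such $Z_0$, independence gives

$$\mathbf E[Y^\circ\mid Z_0]=\big(1-(1-1/Z_0)^{p+1}\big)Y[W].$$

Since $\mathrm{Var}\,Z_l\le2/p$, we also have $\mathbf E[(1-Z_l/Z_0)^2\mid Z_0]\le1/4$ for $p\ge11$, whence $\mathbf E\|Y^\circ\|_1^2=O(1)$. As $Y^\circ=\widehat Y[W]$ on $\mathcal G$, the Cauchy–Schwarz inequality bounds the bias by $9^{-p}+O(\Pr(\mathcal G^c)^{1/2})$. □

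### 3.3 Exponentials of structured matrices

Fix a positive definite $B=UU^T\in\mathbf S^{(v)}$, factored as in Lemma 1. If $B$ is diagonal, take $U=B^{1/2}$. Call $Q$ *structured* if it is given as $U^{-1}ZU^{-T}$ with $Z\in\mathbf S^{(v)}$, and put $\Pi_U(Y)=\Pi(U^{-T}YU^{-1})$. In this subsection $\widetilde O$ hides powers of the logarithms of $n$, $1/\delta$ and known bounds on the norms of the structured matrices involved.

We use the approximation of Saff, Schönhage and Varga [24], in the form used in [21]. For all sufficiently large $k$ there is a polynomial $\mathcal P$ of degree at most $k$ with

$$\sup_{u\ge0}\big|\mathcal P\big((1+u/k)^{-1}\big)-e^{-u}\big|=O(k2^{-k}).$$

Chebyshev interpolation on $[0,1]$ constructs such a polynomial with the loss of a factor $O(\ln k)$. Subtracting its constant term at most doubles the error, so we assume $\mathcal P(0)=0$. Its coefficients are $2^{O(k)}$, since it is bounded on $[0,1]$.

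The first proposition combines rational approximation with selected inversion, as is done in electronic structure calculations [14].

**Proposition 1** *Let $Q$ be structured. At $\widetilde O(1)$ times the cost in Lemma 1(i), one can compute deterministically a number $\mu$ with $0\le\mu-\lambda_{\max}(Q)\le1$, and $\Pi_U(\bar Y)$ for a symmetric $\bar Y$ with $\|\bar Y-\nabla\Phi(Q)\|_1\le\delta$.*

*Proof* Find $\mu$ by bisection, testing whether $\mu B-Z\succ0$. Put $V=k((\mu+k)I-Q)^{-1}$. Then $\mathcal P(V)$ approximates $e^{Q-\mu I}$, whose trace is at least $1/e$. So $\bar Y=\mathcal P(V)/\mathrm{Tr}\,\mathcal P(V)$ is accurate enough for some $k=O(\ln(n/\delta))$. As power series in $u$,

$$\big((\mu+k-ku)B-Z\big)^{-1}=\frac1k\sum_{j\ge0}u^j\,U^{-T}V^{j+1}U^{-1}.$$

Run the selected inversion of Lemma 1 on the left-hand side with power series modulo $u^k$. All divisors have positive constant terms, and the cost grows by a factor $O(k^2)$. We obtain $\Pi_U(V^j)$ for $1\le j\le k$, hence $\Pi_U(\mathcal P(V))$ and $\mathrm{Tr}\,\mathcal P(V)=\langle B,\Pi_U(\mathcal P(V))\rangle$. □

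The second proposition lets one factorization serve a whole neighbourhood. Its search for a shift follows the shift-and-invert method [10].

**Proposition 2** *Let $\bar Q$ be structured and let $\Omega\ge1$ be a power of two. After preprocessing of cost $\widetilde O(\mathsf F)$, which is not needed if $\bar Q=0$, the following is possible for any structured $Q$ with $\|Q-\bar Q\|\le\Omega$.*

*In $\widetilde O(\sqrt\Omega\,\mathsf C(1))$ operations one finds a number $\mu$ which, with probability at least $1-\delta$, satisfies $1\le\mu-\lambda_{\max}(Q)\le5$. Any such $\mu$ determines a real symmetric $W$ with*

$$0\preceq W-e^{Q/2}\preceq\delta\|e^{Q/2}\|I,\tag{9}$$

*which can be applied to $b$ columns in $\widetilde O(\sqrt\Omega\,\mathsf C(b))$ operations.*

*Proof* Find $\bar\mu$ with $0\le\bar\mu-\lambda_{\max}(\bar Q)\le1$ by bisection, and let $\bar P=(\bar\mu+\Omega)I-\bar Q\succeq\Omega I$. Factoring $U\bar PU^T\in\mathbf S^{(v)}$ lets us apply $\bar P^{-1}$ at cost $O(\mathsf C(b))$. If $\bar Q=0$, take $\bar\mu=0$ and $\bar P=\Omega I$.

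Put $\lambda=\lambda_{\max}(Q)$, so that $|\lambda-\bar\mu|\le2\Omega$. Suppose that $1\le\mu-\lambda\le j\Omega$ with $j\ge1$. Then $P_\mu=\mu I-Q$ satisfies $P_\mu\succeq I$ and $\|P_\mu-\bar P\|\le(j+4)\Omega$. Hence

$$\frac1{(j+5)\Omega}\bar P\preceq P_\mu\preceq(j+5)\bar P .$$

Consequently $O(j\sqrt\Omega\ln(1/\delta'))$ steps of the Chebyshev iteration, preconditioned by $\bar P$, apply a fixed symmetric matrix $V_\mu$ with $(1-\delta')P_\mu^{-1}\preceq V_\mu\preceq(1+\delta')P_\mu^{-1}$.

To find the shift, maintain $u\le\mu-\lambda\le5u$, starting from $u=\Omega$ and $\mu=\bar\mu+3\Omega$. If $g$ is a standard Gaussian vector and $e$ is a leading unit eigenvector of $V_\mu$, then

$$|e^Tg|\,\|V_\mu\|^i\le\|V_\mu^ig\|_2\le\|g\|_2\|V_\mu\|^i .$$

So for small $\delta'$ and a suitable $i=O(\ln(n/\delta'))$, the number $a=\|V_\mu^ig\|_2^{-1/i}$ is within 10% of $\mu-\lambda$ with probability at least $1-\delta'$. Replacing $(\mu,u)$ by $(\mu-a+u,\,u/2)$ then preserves the invariant. Stop when $u=1$.

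Finally, for a suitable $k=O(\ln(1/\delta))$, the matrix $\mathcal P(2kP_{\mu+2k}^{-1})$ is within $\delta/60$ of $e^{(Q-\mu I)/2}$. By the bound on the coefficients, taking $\delta'=\delta2^{-O(k)}$ makes $\mathcal P(2kV_{\mu+2k})$ accurate to $\delta/30$. Then

$$W=e^{\mu/2}\big(\mathcal P(2kV_{\mu+2k})+\tfrac\delta{30}I\big)$$

satisfies (9), because $e^{5/2}<15$. □

## 4 Using the representations

We first solve an eigenvalue minimization problem and then reduce (1) to it. An *evaluation* means one computation of the given affine map into $\mathbf S^{(v)}$, or of the adjoint of its linear part. From now on $\widetilde O$ hides a fixed power of $\ln(2nN\kappa/\beta)$, where $\kappa$ and the failure probability $\beta$ are as in the statements below. In deterministic statements, $\beta$ is omitted.

### 4.1 Minimizing the largest eigenvalue

Let $H[x]=H[0]+H(x)=U^{-1}Z[x]U^{-T}$, where $Z[\cdot]$ is affine with values in $\mathbf S^{(v)}$. Consider

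$$f_*=\min_{x\in X}f(x),\qquad f(x)=\lambda_{\max}(H[x])-\bar c^Tx .$$

Assume that we know $L>0$ with

$$\sqrt\Theta\,\|H(h)\|\le L\|h\|_X\quad(h\in\mathbf R^N),\qquad\|H[x]\|\le4L\quad(x\in X).\tag{10}$$

We seek $\hat x\in X$ and $\gamma$ such that

$$\gamma\ge\lambda_{\max}(H[\hat x]),\qquad\gamma-\bar c^T\hat x\le f_*+\epsilon.\tag{11}$$

**Theorem 2** *Let $X$ be as in (a), (b) or (c), and assume (10). Put $\Lambda=\ln(n+2)$ and $\kappa=\lceil L\sqrt\Lambda/\epsilon\rceil$, and let $0<\beta\le1/2$.*

(i) *A randomized method achieves (11) with probability at least $1-\beta$ in $O(1)\kappa\ln(1/\beta)$ steps. The amortized cost of a step is $O(1)$ evaluations and $O(N)+\widetilde O(n\tau^{1+\alpha})$ operations. If $B$ is not diagonal, there is an additional one-time cost $\widetilde O(\mathsf F)$.*

(ii) *A deterministic method achieves (11) in $O(1)\kappa$ steps. Each costs $O(1)$ evaluations and $O(N)+\widetilde O(\sum_k|J_k|^{9/4+\alpha})$ operations, the sum being over the natural blocks.*

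We describe the randomized method before giving the proof.

**Setup.** Rescaling $x$ preserves (10), so we may assume that $\Theta=\Lambda$. In cases (a) and (b), let $\varphi(\xi)=\max_{x\in X}\{\xi^Tx-\|x\|_2^2/2\}$. In case (c), let $\varphi(\xi)$ be $R^2$ times the logarithm of the mean of $e^{\xi^Tx/R^2}$ over the vertices $x$ of $X$. In every case $\varphi$ is convex, $\varphi(0)=0$, the gradient $\nabla\varphi(\xi)\in X$ costs $O(N)$ operations, and

$$\varphi(\xi)\ge\max_{x\in X}\xi^Tx-\Lambda,\qquad\varphi(\xi+h)\le\varphi(\xi)+h^T\nabla\varphi(\xi)+\tfrac12\|h\|_*^2.\tag{12}$$

Here $\|\cdot\|_*$ is dual to $\|\cdot\|_X$. The diameter of $X$ is at most $3\sqrt\Theta$. Set

$$\eta=\frac{\sqrt\Lambda}{4L},\qquad\ell=\sqrt\Lambda,\qquad T=1088\kappa,$$

$$r=\min\{T,\lceil\tau^{0.16}\rceil\},\qquad w=\min\{\lceil T/r\rceil,\lceil\tau^{0.09}\rceil\},\qquad b=\lceil C_0\ln(2N)\rceil,$$

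where $C_0$ is a sufficiently large absolute constant.

For Hermitian $Y$, define $H^*(Y)$ by $h^TH^*(Y)=\langle H(h),Y\rangle$. It is obtained from $\mathrm{Re}\,\Pi_U(Y)$ by one evaluation. By (10),

$$\|\eta H^*(Y)\|_*\le\tfrac14\|Y\|_1,\qquad\|\eta H[x]\|\le\ell\quad(x\in X).\tag{13}$$

A *state* is a triple $S=(s,y,\xi)$ with $s\ge0$, $y\in sX$ and $\xi\in\mathbf R^N$. It is stored together with the structured matrix $Q(S)=sH[0]+H(y)$, which is linear in $S$. For a list of states, put

$$\mathrm{Av}(S_0,\dots,S_j)=\frac12S_0+\frac1{2j}\sum_{i=1}^jS_i .$$

**The method.** Steps are grouped into windows, and windows into epochs.

*Epoch with input $S^0$.* Put $\bar Q=Q(S^0)$ and compute $\Pi_U(\bar Y)$ by Proposition 1. Do the preprocessing of Proposition 2, with $\Omega$ the least power of two not below $rw\ell$. Let $\bar W$ be the matrix which that proposition provides for $Q=\bar Q$. For $j=1,\dots,w$, let $S^j$ be the output of a window with input $S^{j-1}$. Return $\mathrm{Av}(S^0,\dots,S^w)$.

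*Window with input $S_0$.* Obtain $W_0$ from Proposition 2 for $Q_0=Q(S_0)$. For each $t=0,\dots,r$, draw a *first sample* of $brw$ probes and a *second sample* of $br$ pairs (probe, $\sigma$), all independently. With $W_t(\sigma)$ as in (6), and means taken over the two samples of index $t$, put

$$
\begin{aligned}
\widetilde Y_t&=\bar Y+\operatorname{mean}_1\big(\widehat Y[W_0]-\widehat Y[\bar W]\big)+\operatorname{mean}_2\,\mathrm{Re}\,\sigma\,\big(\widehat Y[W_t(\sigma)]-\widehat Y[W_0]\big),\\
g_t&=H^*(\widetilde Y_t)-\bar c .
\end{aligned}\tag{14}
$$

Compute $g_0$. For $t=1,\dots,r$, compute in turn

$$x_t=\nabla\varphi(\xi_{t-1}-\eta g_{t-1}),\qquad E_t=\eta H[x_t],\qquad g_t,\qquad S_t=S_{t-1}+\eta(1,x_t,-g_t).\tag{15}$$

Return $\mathrm{Av}(S_0,\dots,S_r)$. Step (15) is an optimistic variant of the Mirror-Prox step; cf. [23].

*Run.* Starting from the zero state, perform $\lceil T/(rw)\rceil$ consecutive epochs. For the final state $S=(s,y,\xi)$, find the number $\mu$ of Proposition 2 for $Q(S)$, using the preprocessing of the last epoch. Return $\hat x=y/s$ and $\gamma=\mu/s$.

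A run has at most $2T$ steps. Each window moves $Q$ by at most $r\ell$, so all these uses of Proposition 2 are legitimate.

*Proof of Theorem 2.* Call a quantity *negligible* if it is bounded by $\delta$ times a fixed polynomial in $n,N,\kappa$, and denote such quantities by $\mathfrak e$. We will take $1/\delta$ to be a sufficiently large fixed power of $2nN\kappa/\beta$.

In 1°–4° we analyse an idealized run, in which every incorrect shift $\mu$ from Proposition 2 is replaced by a correct one. It agrees with the actual run except with negligible probability.

Fix a minimizer $x_*$ of $f$, and define

$$\Gamma(S)=\varphi(\xi)-\xi^Tx_*-\bar c^Ty-sf_*,\qquad\Psi(S)=\Phi(Q(S))+\Gamma(S).$$

The function $\Gamma$ is convex. By (12),

$$\Psi(0)\le\Lambda,\qquad\Psi(S)\ge s\big(f(y/s)-f_*\big)-\Lambda\quad(s>0).\tag{16}$$

*1°. One step.* Within a window we have $Q(S_t)=Q_t$. Put $e_t=\eta H^*(\widetilde Y_t-Y_t)$. Smoothness and convexity of $\varphi$, both used at $\xi_{t-1}-\eta g_{t-1}$, give

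$$\varphi(\xi_t)-\varphi(\xi_{t-1})\le-\eta g_t^Tx_t+\tfrac12\eta^2\|g_t-g_{t-1}\|_*^2 .$$

Since $Y_t\succeq0$ has unit trace, $\langle H[x_*],Y_t\rangle-\bar c^Tx_*\le f_*$. Together with (13), this yields

$$\Gamma(S_t)-\Gamma(S_{t-1})\le-\langle E_t,Y_t\rangle-e_t^T(x_t-x_*)+\tfrac3{32}\|Y_t-Y_{t-1}\|_1^2+\tfrac32\big(\|e_t\|_*^2+\|e_{t-1}\|_*^2\big).$$

Adding Theorem 1(i), we find that $\Psi_t:=\Phi_t+\Gamma(S_t)$ satisfies

$$\Psi_t-\Psi_{t-1}\le-e_t^T(x_t-x_*)+\tfrac32\big(\|e_t\|_*^2+\|e_{t-1}\|_*^2\big)+\mathfrak e.\tag{17}$$

Also, $\Psi_0\le\Psi(S_0)+\mathfrak e$ by (9).

*2°. One window.* Condition on everything that precedes the drawing of the window's samples. Put

$$D=d(e^{Q_0/2},e^{\bar Q/2}),\qquad D_t^2=\mathbf E_\sigma\,d(W_t(\sigma),W_0)^2 .$$

The samples of index $t$ have no influence on $x_1,\dots,x_t$. They are therefore independent of $x_t$ and of the function $W_t(\cdot)$. By Lemma 4 and $\mathbf E_\sigma\mathrm{Re}\,\sigma=1$, the mean of $\widetilde Y_t$ given the samples of smaller index is, up to a negligible error,

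$$\bar Y+(Y[W_0]-Y[\bar W])+(Y_t-Y[W_0]).$$

Here $\|\bar Y-Y[\bar W]\|_1$ is negligible. Hence so is the conditional mean of $e_t$, and so is $\mathbf E\,e_t^T(x_t-x_*)$.

Nemirovski's inequality [8] states that independent centred vectors $h_i$ in $\ell_2^N$ or $\ell_\infty^N$ satisfy $\mathbf E\|\sum_ih_i\|^2\le O(1)\ln(2N)\sum_i\mathbf E\|h_i\|^2$. Apply it to the two means in (14), and use Lemma 4, (9) and (13). If $C_0$ is large enough, we get

$$\mathbf E\|e_t\|_*^2\le\frac1{24}\Big(\frac{D^2}{rw}+\frac{\mathbf ED_t^2}r\Big)+\mathfrak e .$$

Sum (17), noting that $D_0=0$ and $r+1\le2r$. For every $t\le r$,

$$\mathbf E\Psi_t\le\Psi(S_0)+\frac{D^2}{4w}+\frac1{8r}\sum_{i=1}^r\mathbf ED_i^2+\mathfrak e.\tag{18}$$

Let $S^+$ be the output of the window. For each realization, apply Theorem 1(ii) with $Q'=Q(S^+)$ and average over $t$ with the weights of $\mathrm{Av}$. The linear terms cancel. Since $d(W_0,C)^2+d(W_t,C)^2\ge\frac12d(W_t,W_0)^2$, and since $\Gamma$ is convex, we obtain

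$$\frac12\Psi_0+\frac1{2r}\sum_{t=1}^r\Psi_t\ge\Psi(S^+)+\frac1{4r}\sum_{t=1}^rD_t^2-\mathfrak e .$$

Combining this with (18) gives

$$\mathbf E\Psi(S^+)\le\Psi(S_0)+\frac{D^2}{4w}+\mathfrak e.\tag{19}$$

*3°. One epoch.* Condition on the history before the epoch, and put

$$\mathcal D=\frac1{4w}\sum_{j=1}^wd\big(e^{Q(S^j)/2},e^{\bar Q/2}\big)^2 .$$

By (19), $\mathbf E\Psi(S^j)\le\Psi(S^0)+\mathbf E\mathcal D+\mathfrak e$ for every $j\le w$. The averaging argument of 2°, with Lemma 2 in place of Theorem 1(ii), gives

$$\frac12\Psi(S^0)+\frac1{2w}\sum_{j=1}^w\Psi(S^j)\ge\Psi\big(\mathrm{Av}(S^0,\dots,S^w)\big)+\mathcal D .$$

Thus an epoch increases the expectation of $\Psi$ by at most a negligible amount.

*4°. Accuracy.* A window increases $s$ by $\eta(r+1)/4$, and an epoch by $\eta(r+1)(w+1)/16$. The final $s$ is therefore deterministic, and

$$s\ge\eta T/16\ge17\Lambda/\epsilon .$$

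Choose $\delta$ so that the accumulated negligible terms are at most 1. By (16) and 3°, $\mathbf E[f(\hat x)-f_*]\le3\Lambda/s$. By Markov's inequality, $f(\hat x)-f_*\le12\Lambda/s$ with probability at least $3/4$. Moreover, $0\le\gamma-\lambda_{\max}(H[\hat x])\le5/s$ always. So an idealized run always satisfies the first inequality in (11), and satisfies the second with probability at least $3/4$.

Perform $\lceil\log_4(2/\beta)\rceil$ independent runs and keep the pair with the least $\gamma-\bar c^T\hat x$. For our choice of $\delta$, all actual runs agree with the idealized ones with probability at least $1-\beta/2$. Hence (11) holds with probability at least $1-\beta$.

*5°. Cost.* At the start of a window, apply $W_0$ to all its probes at once, and $\bar W$ to all probes of the first samples. There are $\widetilde O(r^2w)$ columns, so this costs $\widetilde O(\sqrt{rw}\,\mathsf C(r^2w))$.

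For the second samples, keep the products $W_t(\sigma)G_l$ up to date for *all probes not yet used*. They have $\widetilde O(r^2)$ columns. Different columns have different $\sigma$, but they share the matrix $E_t$. Horner's rule therefore applies $q(\sigma E_t/2)$ to all of them with $\widetilde O(1)$ block multiplications by $E_t$ and column scalings.

The sampled part of (14) is a linear combination of $\widetilde O(rw)$ rank-one matrices. Its image under $\Pi_U$ costs $\widetilde O(\mathsf C(rw))$. Updating and averaging the states costs $O(N+n\tau)$ per step. Apart from evaluations and $O(N)$ operations, the cost per step within an epoch is thus

$$\widetilde O\Big(\sqrt{w/r}\;\mathsf C(r^2w)+\mathsf C(r^2)+\mathsf C(rw)\Big).\tag{20}$$

Both $r^2$ and $rw$ are $O(\tau^{0.32})$. If $r=\lceil\tau^{0.16}\rceil$, then $\sqrt{w/r}=O(\tau^{-0.035})$ and $r^2w=O(\tau^{0.41})$. Otherwise $r=T$ and $w=1$. In both cases (3) bounds (20) by $\widetilde O(n\tau^{1+\alpha})$.

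Starting an epoch costs $\widetilde O(\mathsf F)$. If a run has more than one epoch, then $r$ and $w$ equal $\lceil\tau^{0.16}\rceil$ and $\lceil\tau^{0.09}\rceil$. Thus $rw\ge\tau^{1/4}$, and this cost is $\widetilde O(n\tau^{1+\alpha})$ per step. If a run has only one epoch, then $\bar Q=0$ and we take $\bar Y=I/n$. For diagonal $B$, nothing has to be factored. For general $B$, computing $U$ and $\Pi_U(\bar Y)=\Pi(B^{-1})/n$ is the stated one-time cost. This proves (i).

*6°. The deterministic method.* Perform $T$ steps (15) from the zero state, without averaging. Take for $\widetilde Y_t$ the approximation to $Y_t:=\nabla\Phi(Q_t)$ given by Proposition 1 with the natural partition, and put $\Phi_t:=\Phi(Q_t)$. Lemma 2 and (4) give the inequality of Theorem 1(i) for these quantities. So (17) holds, with negligible $e_t$. By (16), $f(y/s)-f_*\le3\Lambda/s$, where $s=\eta T$. Proposition 1 supplies $\gamma=\mu/s$, and (11) follows. □

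### 4.2 Semidefinite programs with well-structured sparse constraints

We return to (1). The reduction is the exact penalty argument of [16, Lemma 2], applied to the whole matrix instead of its blocks.

**Theorem 3** *Consider (1) with $X$ as in (a), (b) or (c). Suppose that we are given $\bar x\in X$, a positive $\Delta\ge\mathrm{Opt}-c^T\bar x$, a matrix $B\in\mathbf S^{(v)}$ and a number $L$ such that*

$$0\prec B\preceq A[\bar x]\preceq LB,\qquad\sqrt\Theta\,\|B^{-1/2}A(h)B^{-1/2}\|\le L\|h\|_X\quad(h\in\mathbf R^N).\tag{21}$$

*Fix $\alpha>0$, let $\epsilon>0$ and $0<\beta\le1/2$, and put*

$$\kappa=\Big\lceil\frac{\Delta L\sqrt{\ln(n+2)}}\epsilon\Big\rceil .$$

*Then the following hold in the arithmetic model of Sect. 2.*

(i) *With probability at least $1-\beta$, a randomized method finds a feasible $x^\epsilon$ with $c^Tx^\epsilon\ge\mathrm{Opt}-\epsilon$ in $O(1)\kappa\ln(1/\beta)$ steps. The amortized cost of a step is $O(1)$ evaluations of $A[\cdot]$ and its adjoint, and*

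$$O(N)+\widetilde O(n\tau^{1+\alpha})$$

*further operations. If $B$ is not diagonal, there is an additional one-time cost $\widetilde O(n\tau^{5/4+\alpha})$.*

(ii) *A deterministic method finds such a point in $O(1)\kappa$ steps. Each costs $O(1)$ evaluations and $O(N)+\widetilde O(\sum_k|J_k|^{9/4+\alpha})$ operations, the sum being over the natural blocks.*

*Proof* Append a zero row and column to $A[x]$, and a unit diagonal entry to $B=UU^T$. This adds one block of size 1. Put

$$H[x]=-U^{-1}A[x]U^{-T},\qquad\bar c=c/\Delta .$$

Then $\lambda_{\max}(H[x])\ge0$, with equality exactly when $A[x]\succeq0$. In particular, $f_*\le-\mathrm{Opt}/\Delta$. Conditions (10) follow from (21), since $\|H[\bar x]\|\le L$ and $X$ has diameter at most $3\sqrt\Theta$.

Apply Theorem 2 with accuracy $\epsilon/\Delta$. Given a pair $(\hat x,\gamma)$ satisfying (11) at this accuracy, set

$$x^\epsilon=\frac{\hat x+\gamma\bar x}{1+\gamma}\in X .$$

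For the original matrices, $A[\hat x]\succeq-\gamma B\succeq-\gamma A[\bar x]$, so $x^\epsilon$ is feasible. Finally,

$$(1+\gamma)(\mathrm{Opt}-c^Tx^\epsilon)\le\mathrm{Opt}-c^T\hat x+\gamma\Delta\le\Delta(\gamma-\bar c^T\hat x-f_*)\le\epsilon .\qquad\square$$

**Corollary 1** *With $\chi,\rho,\nu$ as in (2), each of the following choices satisfies (21).*

1. *$B=\nu I$ and $L=\max\{\chi\sqrt\Theta,\rho\}/\nu$. There is no one-time cost. For fixed $\beta$ and $n\ge2$, the number of steps is bounded by (2), up to rounding. Here $\rho$ may be replaced by any upper bound on $\|A[\bar x]\|$.*
2. *$B=A[\bar x]$ and $L=\max\{1,\chi\sqrt\Theta/\nu\}$. No trace bound is needed.*

*In both cases $\nu$ may be replaced by any positive lower bound on $\lambda_{\min}(A[\bar x])$.*

*Proof* We have $A[\bar x]\succeq\nu\mathcal K\succeq\nu I$ and $\|A[\bar x]\|\le\mathrm{Tr}A[\bar x]\le\rho$. □

**Example: staircase structure.** Take the staircase pattern of [16] with $q+1\ge4$ diagonal blocks of size $p$. It has $n=p(q+1)$, $\tau=3p$, and of order $p^2q$ entries. Let $X$ be a Euclidean ball, $A[\bar x]=I$, $\chi R=O(1)$ and $\epsilon\le\Delta$.

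With $B=I$ and fixed $\beta$, Theorem 3 gives $O(\sqrt{\ln n}\,\Delta/\epsilon)$ steps. The matrix computations take $\widetilde O(p^{2+\alpha}q\,\Delta/\epsilon)$ operations in total. For comparison, here $\nu=1/(q-1)$ and $\rho\ge n$. So (2) is at least of order $pq^2\Delta/\epsilon$, and the resulting operation bound is at least of order $p^4q^3\Delta/\epsilon$.

**Example: dense matrices.** Consider minimizing $\lambda_{\max}(\sum_ix_iA_i)$ over the standard simplex, where $\|A_i\|\le1$ and $\epsilon\le1$. Let $\mathsf a\ge N$ bound the total number of nonzero entries of the $A_i$. Theorem 2, with $\tau=n$ and $B=I$, finds an $\epsilon$-minimizer with high probability in

$$\widetilde O\big((\mathsf a+n^{2+\alpha})/\epsilon\big)$$

operations. For comparison:

1. The methods of [17,18] take $\widetilde O((\mathsf a+n^{9/4+\alpha})/\epsilon)$ operations when they too use fast multiplication.
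2. The sketching method of [6] takes $\widetilde O(\mathsf a/\epsilon^2+n^2/\epsilon^{5/2})$ operations when the aggregate pattern is dense.

## 5 Remarks on implementation

The results are operation counts in exact arithmetic. We have not analysed rounding errors or run experiments, and the multiplication algorithms behind (3) are not practical. We make no claim that the number of steps is optimal.

When a few blocks are much larger than the others, $n\tau$ overstates the size of the pattern. Theorem 3(ii) may then be the better bound. Its cost per step never exceeds that of [16] by more than logarithmic factors.

The recent bound $\omega(1)\le9/4$ is used only to count operations, and the convergence proof holds for any $r$ and $w$. With the earlier bound $\omega(1)<2.372$ [26], replace the exponents $0.16$ and $0.09$ by $0.21$ and $0.10$. By convexity of $\omega$, both (20) and the amortized cost of starting an epoch are then $\widetilde O(n\tau^{1.07})$.

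## References

1. Allen-Zhu, Z., Li, Y.: Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. Proc. ICML (2017)
2. Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. J. ACM **63** (2016)
3. Baes, M., Bürgisser, M., Nemirovski, A.: A randomized Mirror-Prox method for solving structured large-scale matrix saddle-point problems. SIAM J. Optim. **23**, 934–962 (2013)
4. Booth, T.E.: Unbiased Monte Carlo estimation of the reciprocal of an integral. Nucl. Sci. Eng. **156**, 403–407 (2007)
5. Brandão, F.G.S.L., Dalzell, A.M., Gilyén, A., Vasconcelos, F.: Solving sparse SDPs in sublinear time: a classical algorithm inspired by the quantum OR lemma. arXiv:2609.40302 (2026)
6. Carmon, Y., Duchi, J.C., Sidford, A., Tian, K.: A rank-1 sketch for matrix multiplicative weights. Proc. COLT (2019)
7. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Variance reduction for matrix games. Proc. NeurIPS (2019)
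8. Dümbgen, L., van de Geer, S.A., Veraar, M.C., Wellner, J.A.: Nemirovski's inequalities revisited. Am. Math. Monthly **117**, 138–160 (2010)
9. Erisman, A.M., Tinney, W.F.: On computing certain elements of the inverse of a sparse matrix. Commun. ACM **18**, 177–179 (1975)
10. Garber, D., Hazan, E.: Fast and simple PCA via convex optimization. arXiv:1509.05647 (2015)
11. Gu, Y., Song, Z.: A faster small treewidth SDP solver. arXiv:2211.06033 (2022)
12. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
13. Lee, Y.T., Padmanabhan, S.: An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. Proc. COLT (2020)
14. Lin, L., Chen, M., Yang, C., He, L.: Accelerating atomic orbital-based electronic structure calculation via pole expansion and selected inversion. J. Phys. Condens. Matter **25**, 295501 (2013)
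15. Lotti, G., Romani, F.: On the asymptotic complexity of rectangular matrix multiplication. Theor. Comput. Sci. **23**, 171–185 (1983)
16. Lu, Z., Nemirovski, A., Monteiro, R.D.C.: Large-scale semidefinite programming via a saddle point Mirror-Prox algorithm. Math. Program. Ser. B **109**, 211–237 (2007)
17. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex–concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
18. Nesterov, Yu.: Smoothing technique and its applications in semidefinite optimization. Math. Program. **110**, 245–259 (2007)
19. Oja, E.: Simplified neuron model as a principal component analyzer. J. Math. Biol. **15**, 267–273 (1982)
20. OpenAI: An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026)
21. Orecchia, L., Sachdeva, S., Vishnoi, N.K.: Approximating the exponential, the Lanczos method and an $\widetilde O(m)$-time spectral algorithm for balanced separator. Proc. STOC (2012); arXiv:1111.1491
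22. Pass, R.: Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627 (2026)
23. Rakhlin, A., Sridharan, K.: Optimization, learning, and games with predictable sequences. Proc. NIPS (2013)
24. Saff, E.B., Schönhage, A., Varga, R.S.: Geometric convergence to $e^{-z}$ by rational functions with real poles. Numer. Math. **25**, 307–322 (1976)
25. Sutter, D., Berta, M., Tomamichel, M.: Multivariate trace inequalities. Commun. Math. Phys. **352**, 37–58 (2017)
26. Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R.: New bounds for matrix multiplication: from alpha to omega. Proc. SODA, 3792–3835 (2024)
27. Zhang, R.Y., Lavaei, J.: Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. Math. Program. **188**, 351–393 (2021)
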